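\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[leqno]{amsmath}
\usepackage{amsthm,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\pa}{\partial}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Normal sub-Riemannian extremals are locally minimizing\\ by Taylor's formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a smooth sub-Riemannian manifold, every sufficiently short arc of a normal
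extremal is the unique minimizer of the energy between its end-points. We deduce
this classical theorem from a completed square and one Taylor expansion of the
Hamiltonian. The proof constructs no field of extremals and no homotopy, and it
uses neither the inverse function theorem nor any theorem on differential
equations. It is an explicit instance of the method of quadratic verification
functions from optimal control.
\end{abstract}

\paragraph*{Keywords:} sub-Riemannian geometry, normal extremal, local optimality,
verification function

\paragraph*{MSC 2020:} 53C17, 49K15

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}

\paragraph{Motivations.}
Normal extremals of a sub-Riemannian (\emph{SR}) structure, called \emph{NSRE}s
below, are defined by a first-order necessary condition for minimizing the energy.
Nevertheless, their short arcs are true minimizers (Theorem~\ref{thm:main}). The
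proofs of this fact that we know from the SR literature are of two kinds.

The usual proof is by calibration; see \cite[App.~C]{LS}, \cite[Sec.~1.9]{Mo},
\cite[App.~B]{PT} and \cite{ABB,Ri}. A suitable submanifold of the cotangent bundle
is moved by the Hamiltonian flow. Smooth dependence on initial data and the inverse
function theorem show that the resulting extremals form a field. One then proves
that their covectors make up an exact 1-form, and integrates this form along a
competing curve. Uniqueness comes from a separate study of the equality case.

J\'o\'zwikowski and Respondek \cite{JR} gave a different proof, which starts from a
geometric characterization of NSREs \cite{AOP,JRc}. They connect the extremal to a
competitor by a homotopy of trajectories, compute the variation of the end-point,
and control the error by a chain of Gr\"onwall estimates.

In both proofs most of the work goes into an auxiliary family of curves. This
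suggests a question:
\begin{equation*}\label{eqn:question}\tag{Q}
\text{Can a NSRE be compared with a competitor without using any third curve?}
\end{equation*}
We answer \eqref{eqn:question} by a three-line computation,
formula~\eqref{eqn:key}. It replaces all the steps listed above, and it gives
minimality and uniqueness together. The only other step is one that every proof in
coordinates needs: a competitor of small energy cannot leave the chart.

The underlying device is old. Adding the derivative of a quadratic form to the
integrand goes back to Legendre. Verification functions which satisfy only a
Hamilton--Jacobi inequality are the basis of Krotov's method \cite{Kr}. The closest
earlier work is that of Zeidan \cite{Z1,Z2} and of Clarke and Zeidan \cite{CZ}. There,
optimality among uniformly close curves is derived from the existence of a solution
to a matrix inequality of Riccati type, which yields a verification function
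quadratic in the state. Lemma~\ref{lem:energy} is a special case of that scheme. Our
contribution is to observe that for a short arc of a NSRE the matrix may be taken to
be scalar and linear in time, and that the whole SR theorem then reduces to the
computation below. No result of these papers is used.

\paragraph{Outline of the proof.}
Let $H$ be the SR Hamiltonian. Completing a square shows that the energy of a
horizontal curve $\sigma$ is at least
$\int\big(\xi\cdot\dot\sigma-H(\sigma,\xi)\big)\,\dd t$, for \emph{any} choice of
covectors $\xi(t)$ along $\sigma$. For a NSRE $\gamma$ with its own covector $p$,
this bound is an equality.

Suppose that $\sigma=\gamma+y$ has the same end-points as $\gamma$ on $[a,b]$, and
try $\xi=p+z$. By Hamilton's equations, the terms of first order in $(y,z)$ form a
total derivative. What remains is $z\cdot\dot y$, with an error of order
$|y|^2+|z|^2$. We are free to choose $z$, and we take $z=-(t-a)y/\eps$. Then
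$\int z\cdot\dot y\,\dd t=\frac1{2\eps}\int|y|^2\,\dd t$, while $|z|\le|y|$ as long as
$b-a\le\eps$. For small $\eps$ this gain exceeds the error.

\paragraph{Organization of the paper.}
Section~\ref{sec:nsre} contains the definitions and the statement of the theorem, and
Section~\ref{sec:proof} contains its proof. Appendix~\ref{app:geometric} is not needed
for the proof. It shows that the geometric description of NSREs used in \cite{JR}
can also serve as the starting point.

\paragraph{Notation and conventions.}
In a chart, vectors and covectors are both regarded as elements of $\R^n$. Their
pairing is written $\xi\cdot v$, and $|\cdot|$ is the Euclidean norm. All curves are
absolutely continuous, and relations involving their derivatives are meant almost
everywhere.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Normal sub-Riemannian extremals}\label{sec:nsre}

\paragraph{Sub-Riemannian geodesic problem.}
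Fix a smooth manifold $Q$ of dimension $n$, a smooth distribution $\D\subset\T Q$ of
rank $k$, and a smooth scalar product $g$ on $\D$. We assume neither completeness nor
any bracket condition. A curve $\sigma:[a,b]\to Q$ is \emph{horizontal} if
$\dot\sigma\in\D$. Its \emph{energy} is
\[
\E(\sigma):=\int_a^b L(\dot\sigma)\,\dd t\in[0,\infty],
\qquad\text{where}\quad L(v):=\tfrac12\, g(v,v).
\]
A \emph{minimizing SR geodesic} is a horizontal curve of least energy among those with
the same time interval and the same end-points. In \cite{JR} the curves are also
required to have bounded derivative. We do not need this restriction on competitors.

\paragraph{Normal extremals.}
The \emph{SR Hamiltonian} is the smooth function on $\T^*Q$ given by
\[
H(q,\xi):=\max_{v\in\D_q}\big(\xi\cdot v-L(v)\big)
=\tfrac12\sum_{i=1}^k\big(\xi\cdot X_i(q)\big)^2 ,
\]
where $X_1,\dots,X_k$ is any local $g$-orthonormal frame of $\D$. The two expressions
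agree because, for $v=\sum_i u^iX_i(q)$,
\[
\xi\cdot v-L(v)=\tfrac12\sum_i\big(\xi\cdot X_i(q)\big)^2
-\tfrac12\sum_i\big(u^i-\xi\cdot X_i(q)\big)^2 .
\]
In particular, we have Fenchel's inequality
\begin{equation}\label{eqn:fenchel}
L(v)\ \ge\ \xi\cdot v-H(q,\xi)
\qquad\text{for all $v\in\D_q$ and $\xi\in\T_q^*Q$.}
\end{equation}

The normal case of the Pontryagin Maximum Principle \cite{PBGM} asks a trajectory
$\dot\gamma=\sum_iu^iX_i(\gamma)$ to carry a covector $p(t)$ such that
$\dot p=-\sum_iu^i\,\pa_q(p\cdot X_i)(\gamma)$ and $v=\dot\gamma$ maximizes
$p\cdot v-L(v)$ on $\D_\gamma$. By the completed square above, the last condition says
that $u^i=p\cdot X_i(\gamma)$. Substituting this gives the usual form of the
definition.

\begin{definition}\label{def:nsre}
A curve $\gamma:[0,T]\to Q$ is a \emph{NSRE} if it has a lift
$(\gamma,p):[0,T]\to\T^*Q$ which satisfies, in local coordinates, Hamilton's equations
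\begin{equation}\label{eqn:hamilton}
\dot\gamma=\pa_\xi H(\gamma,p),\qquad \dot p=-\pa_qH(\gamma,p).
\end{equation}
\end{definition}

The first equation reads $\dot\gamma=\sum_i\big(p\cdot X_i(\gamma)\big)X_i(\gamma)$.
Hence $\gamma$ is horizontal, and
\begin{equation}\label{eqn:equality}
L(\dot\gamma)=H(\gamma,p)=p\cdot\dot\gamma-H(\gamma,p).
\end{equation}

\paragraph{Local optimality.}
The following classical statement is the main theorem of \cite{JR}.

\begin{theorem}[Local optimality of NSREs]\label{thm:main}
For every NSRE $\gamma:[0,T]\to Q$ there is an $\eps>0$ with the following property.
If $[a,b]\subset[0,T]$ and $b-a<\eps$, then
\[
\E(\sigma)>\E\big(\gamma|_{[a,b]}\big)
\]
for every horizontal curve $\sigma:[a,b]\to Q$ from $\gamma(a)$ to $\gamma(b)$ other than
$\gamma|_{[a,b]}$. That is, $\gamma|_{[a,b]}$ is a minimizing SR geodesic, and it is the only
one between its end-points.
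\end{theorem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The direct approach}\label{sec:proof}

Cover $[0,T]$ by the relative interiors of finitely many compact subintervals, each
mapped by $\gamma$ into a coordinate domain diffeomorphic to $\R^n$. Every sufficiently
short $[a,b]$ lies in one of these subintervals. We may therefore assume that $\gamma$
lies in a single coordinate domain, which we identify with $\R^n$. Competitors are
still allowed to run through all of $Q$.

Let $B\subset\R^n$ be a closed ball centered at $0$ which contains the unit balls
around all the points $\gamma(t)$ and $p(t)$. Choose $C>0$ which bounds both $H$ and the
operator norm of its Hessian on $B\times B$, and put
\[
\eps:=\frac1{4C}.
\]
Fix $[a,b]\subset[0,T]$ with $b-a<\eps$, write $\gamma$ for $\gamma|_{[a,b]}$, and let
$\sigma:[a,b]\to Q$ be a horizontal curve from $\gamma(a)$ to $\gamma(b)$. We say that
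$\sigma$ is \emph{close to $\gamma$} if it stays in the coordinate domain and
$|\sigma(t)-\gamma(t)|<1$ for all $t\in[a,b]$.

\paragraph{Confinement of competitors.}
We first dispose of the curves which are not close to $\gamma$.

\begin{lemma}\label{lem:close}
If $\E(\sigma)\le\E(\gamma)$, then $\sigma$ is close to $\gamma$.
\end{lemma}

\begin{proof}
Maximizing the right-hand side of \eqref{eqn:fenchel} over $|\xi|\le1$ gives
$|v|\le L(v)+C$ for $q\in B$ and $v\in\D_q$. By \eqref{eqn:equality} we have
$\E(\gamma)\le C(b-a)$. If $\sigma$ is not close to $\gamma$, then by continuity there is a
time $\tau$ with $\sigma([a,\tau])\subset B$ and $|\sigma(\tau)-\gamma(\tau)|=1$. This is
impossible, since it gives
\[
1\le\int_a^\tau\big(|\dot\sigma|+|\dot\gamma|\big)\,\dd t
\le\E(\sigma)+\E(\gamma)+2C(b-a)\le4C(b-a)<1. \qedhere
\]
\end{proof}

\paragraph{A comparison of energies.}
For the remaining curves we apply \eqref{eqn:fenchel} with a perturbation of the
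covector $p$.

\begin{lemma}\label{lem:energy}
If $\sigma$ is close to $\gamma$, then
$\displaystyle \E(\sigma)\ge\E(\gamma)+C\int_a^b|\sigma-\gamma|^2\,\dd t$.
\end{lemma}

\begin{proof}
Put
\[
y:=\sigma-\gamma\qquad\text{and}\qquad z:=-4C(t-a)\,y .
\]
Then $|z|\le|y|<1$, so both $(\gamma,p)$ and $(\gamma+y,p+z)$ lie in the convex set
$B\times B$. Expand $H$ to first order at $(\gamma,p)$. The derivatives are given by
\eqref{eqn:hamilton}, and the remainder is at most
$\frac C2\big(|y|^2+|z|^2\big)\le C|y|^2$. Thus
\begin{equation}\label{eqn:taylor}
H(\gamma+y,p+z)\le H(\gamma,p)-\dot p\cdot y+z\cdot\dot\gamma+C|y|^2 .
\end{equation}
Using \eqref{eqn:fenchel}, then \eqref{eqn:taylor} with \eqref{eqn:equality}, and then the
definition of $z$, we get
\begin{equation}\label{eqn:key}
\begin{split}
L(\dot\sigma)&\ge(p+z)\cdot(\dot\gamma+\dot y)-H(\gamma+y,p+z)\\
&\ge L(\dot\gamma)+p\cdot\dot y+\dot p\cdot y+z\cdot\dot y-C|y|^2\\
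&=L(\dot\gamma)+\frac{\dd}{\dd t}\Big[\,p\cdot y-2C(t-a)|y|^2\,\Big]+C|y|^2 .
\end{split}
\end{equation}
The function in brackets is absolutely continuous, and it vanishes at $a$ and $b$
because $y$ does. Integration over $[a,b]$ proves the lemma.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:main}.}
Suppose that $\E(\sigma)\le\E(\gamma)$. By Lemma~\ref{lem:close}, $\sigma$ is close to
$\gamma$. Lemma~\ref{lem:energy} then gives $\int_a^b|\sigma-\gamma|^2\,\dd t=0$, so
$\sigma=\gamma$. \qed

\begin{remark}
The verification function behind \eqref{eqn:key} is
\[
S(t,q):=\int_a^tL(\dot\gamma(s))\,\dd s+p(t)\cdot\big(q-\gamma(t)\big)
-2C(t-a)\,|q-\gamma(t)|^2 .
\]
Indeed, at $q=\gamma+y$ we have $\pa_qS=p+z$, and \eqref{eqn:taylor} is the inequality
$\pa_tS+H(q,\pa_qS)\le-C|q-\gamma(t)|^2$. The calibration proof solves the
Hamilton--Jacobi equation exactly, and needs a field of extremals to do so. The
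inequality is enough, and it is solved by a polynomial in $q$. Since it is strict
away from $\gamma$, uniqueness requires no further argument.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{A supplementary result}\label{app:geometric}

\paragraph{The geometric description of NSREs.}
In \cite{JR}, NSREs are defined by the Maximum Principle, as they are here, but the
proof uses their characterization from \cite{AOP,JRc}. For completeness we prove the
known implication which leads from that characterization back to
\eqref{eqn:hamilton}.

Work in a chart with an orthonormal frame, and let $\gamma:[0,T]\to\R^n$ satisfy
$\dot\gamma=\sum_iu^iX_i(\gamma)$ with $|u|\equiv1$. Put
$A(t):=\sum_iu^i(t)\,\pa_qX_i(\gamma(t))$. Let $\Phi_{t\tau}$ be the transition matrix
of $\dot w=Aw$ from time $\tau$ to time $t$, that is, the tangent map along $\gamma$ of
the flow of $\sum_iu^i(t)X_i$. Define
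\[
W_t:=\operatorname{span}\big\{\Phi_{t\tau}v\ \big|\ \tau\in[0,T],\
v\in\D_{\gamma(\tau)},\ g(v,\dot\gamma(\tau))=0\big\}.
\]

\begin{lemma}\label{lem:geometric}
If $\dot\gamma$ is Lipschitz and $\dot\gamma(t)\notin W_t$ for all $t\in[0,T]$, then
$\gamma$ has a lift satisfying \eqref{eqn:hamilton}.
\end{lemma}

\begin{proof}
Choose a covector $p_0$ which vanishes on $W_0$ and has $p_0\cdot\dot\gamma(0)=1$. Put
$p(t):=\Phi_{0t}^{\top}p_0$. Then $\dot p=-A^{\top}p$, and $p(t)$ vanishes on the
$g$-orthogonal complement of $\dot\gamma(t)$ in $\D_{\gamma(t)}$. The control
$u^i=g(\dot\gamma,X_i(\gamma))$ is Lipschitz and $u\cdot\dot u=0$, so the vector
$\ddot\gamma-A\dot\gamma=\sum_i\dot u^iX_i(\gamma)$ lies in this complement. Therefore
\[
\frac{\dd}{\dd t}(p\cdot\dot\gamma)=p\cdot(\ddot\gamma-A\dot\gamma)=0,
\]
and $p\cdot\dot\gamma\equiv1$. It follows that $p$ agrees with $g(\dot\gamma,\cdot)$ on
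$\D_\gamma$, that is, $u^i=p\cdot X_i(\gamma)$. With this substitution, the equations
$\dot\gamma=\sum_iu^iX_i(\gamma)$ and $\dot p=-A^{\top}p$ become \eqref{eqn:hamilton}.
\end{proof}

The hypotheses of Lemma~\ref{lem:geometric} pass to subarcs, and
Section~\ref{sec:proof} uses lifts only over subarcs contained in charts. Hence the
proof of Theorem~\ref{thm:main} applies with either description of NSREs.

\begin{thebibliography}{PBGM62}

\bibitem[ABB20]{ABB}
A.~Agrachev, D.~Barilari, and U.~Boscain,
\emph{A Comprehensive Introduction to Sub-Riemannian Geometry},
Cambridge Stud. Adv. Math. 181, Cambridge University Press, 2020.

\bibitem[AOP97]{AOP}
M.~Alcheikh, P.~Orro, and F.~Pelletier,
\emph{Characterizations of Hamiltonian geodesics in sub-Riemannian geometry},
J. Dynam. Control Systems \textbf{3} (1997), 391--418.

\bibitem[CZ86]{CZ}
F.~H. Clarke and V.~Zeidan,
\emph{Sufficiency and the Jacobi condition in the calculus of variations},
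Canad. J. Math. \textbf{38} (1986), 1199--1209.

\bibitem[JR15]{JRc}
M.~J\'o\'zwikowski and W.~Respondek,
\emph{A contact covariant approach to optimal control with applications to
sub-Riemannian geometry}, arXiv:1509.01628.

\bibitem[JR16]{JR}
M.~J\'o\'zwikowski and W.~Respondek,
\emph{Why are normal sub-Riemannian extremals locally minimizing?},
arXiv:1610.09738.

\bibitem[Kro96]{Kr}
V.~F. Krotov,
\emph{Global Methods in Optimal Control Theory}, Marcel Dekker, 1996.

\bibitem[LS95]{LS}
W.~Liu and H.~J. Sussmann,
\emph{Shortest paths for sub-Riemannian metrics on rank-two distributions},
Mem. Amer. Math. Soc. \textbf{118} (1995), no.~564.

\bibitem[Mon02]{Mo}
R.~Montgomery,
\emph{A Tour of Subriemannian Geometries, Their Geodesics and Applications},
Math. Surveys Monogr. 91, American Mathematical Society, 2002.

\bibitem[PBGM62]{PBGM}
L.~S. Pontryagin, V.~G. Boltyanskii, R.~V. Gamkrelidze, and E.~F. Mishchenko,
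\emph{The Mathematical Theory of Optimal Processes}, Interscience, 1962.

\bibitem[PT99]{PT}
P.~Piccione and D.~V. Tausk,
\emph{Variational aspects of the geodesic problem in sub-Riemannian geometry},
arXiv:math/9911215.

\bibitem[Rif14]{Ri}
L.~Rifford,
\emph{Sub-Riemannian Geometry and Optimal Transport},
SpringerBriefs in Mathematics, Springer, 2014.

\bibitem[Zei83]{Z1}
V.~Zeidan,
\emph{Sufficient conditions for the generalized problem of Bolza},
Trans. Amer. Math. Soc. \textbf{275} (1983), 561--586.

\bibitem[Zei84]{Z2}
V.~Zeidan,
\emph{A modified Hamilton--Jacobi approach in the generalized problem of Bolza},
Appl. Math. Optim. \textbf{11} (1984), 97--109.

\end{thebibliography}
\end{document}
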